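\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,xcolor}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\summary}[1]{\begin{center}\colorbox{gray!15}{\parbox{0.96\linewidth}{#1}}\end{center}}

\title{Tight Depth Bounds for Exact Multi-Agent Reasoning\\ with Smooth Latent Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of Transformers can track a finite state much faster than a single agent. The known limits on such speedups weaken as the team grows, leaving open whether a task can resist every number of agents. We answer this question for agents that exchange real vectors, apply piecewise smooth maps, and must compute a function of real inputs exactly. Our main theorem concerns tanh networks with an arbitrary acyclic graph, arbitrary weights, and one input per neuron. It determines, within a factor of two, how many rounds are needed to evaluate such a network when arithmetic is free and each round applies any number of arbitrary smooth functions of $m$ variables. As a consequence, tracking the state of a dense tanh recurrent network over $N$ tokens takes depth $\Theta(N)$ for Transformer agents of fixed size. This holds for every number of agents, even if all contexts are shared. For $w$ computationally unrestricted agents with partitioned input and messages of fixed dimension, the optimal depth is $\Theta(\min\{w,\sqrt N\})$. For the same agents, one layer of softmax attention takes depth $\Theta(N/\sqrt w)$ once $w$ exceeds a constant. The bounds use no complexity-theoretic conjecture. They do not cover approximate computation or finite input alphabets.
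\end{abstract}

\section{Introduction}

Multi-agent systems divide a long input among several language models, in the hope that each will need less context and that the team will finish sooner \citep{zhang}. \citet{rizvi} gave this hope a formal footing. They split $N$ tokens among $w$ Transformers and measure wall-clock time by the \emph{depth} of the computation. Their central positive result is that a finite state can be tracked at depth $\mathcal O(N/w+\log w)$. They also identify a regime in which additional agents give no speedup, and illustrate it with $k$-hop reasoning.

However, their depth lower bounds stop at the chunk length $N/w$. For state tracking the bound is $\Omega(N/w)$, and the $k$-hop argument needs all relevant facts to fit into two chunks. Over finite alphabets this limitation is hard to remove. A team of $N$ agents can evaluate a Boolean circuit of linear size and logarithmic depth in $\mathcal O(\log N)$ steps, so a stronger bound for an explicit task would settle a problem open since \citet{valiant}. Meanwhile, recent systems reason and communicate through hidden vectors \citep{hao,zou}. This suggests asking the question for real-valued computation:

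\medskip
\noindent\textit{Is there a natural task that no number of agents can speed up, whatever summaries they exchange?}
\medskip

We show that there is, provided that the agents are piecewise smooth and the answer must be exact. The difficulty is that a message need not be an intermediate result of the task. It may be any smooth encoding, and there may be exponentially many messages. We make three contributions.
\begin{itemize}[noitemsep]
\item For \emph{every} tanh network with one input per neuron, we show that a simple greedy schedule uses at most twice as many rounds as the best smooth protocol (Theorem~\ref{thm:main}). The weights need not be generic, and the protocol may have any finite size.
\item We deduce that the speedup for state tracking disappears when the finite automaton is replaced by a dense tanh recurrent cell, already with a single hidden unit (Propositions~\ref{prop:rounds} and~\ref{prop:state}).
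\item We prove that $w$ agents evaluating softmax attention need contexts of $\Omega(N/\sqrt w)$ numbers, which is tight (Proposition~\ref{prop:attention}). Dividing the context by $r$ takes on the order of $r^2$ agents.
\end{itemize}
Each lower bound holds even if the system is only required to be exact on a set of inputs of positive measure. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{llc}
\toprule
Task & Agents & Depth\\
\midrule
Finite-state tracking \citep{rizvi} & Transformers & $\mathcal O(N/w+\log w)$\\
\midrule
Tanh state tracking & Transformers & $\Theta(N)$\\
Tanh state tracking & unrestricted & $\Theta(\min\{w,\sqrt N\})$\\
Softmax attention ($w$ above a constant) & unrestricted & $\Theta(N/\sqrt w)$\\
\bottomrule
\end{tabular}
\caption{Depth for $N$ tokens and $w\le N$ agents. The last three rows are new and concern exact computation by piecewise smooth agents. The number of layers and the state dimension are fixed, and the width is a sufficiently large constant.}
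\label{tab}
\end{table}

\section{Model of Transformers}

Tokens are vectors in $\R^d$, and shorter input vectors are padded with zeros. A Transformer of width $d$ adds an arbitrary positional vector to each token and then applies $L$ layers. A layer consists of multi-head attention with a residual connection, followed by a position-wise map $\psi:\R^d\to\R^d$. The number of heads and the attention mask are arbitrary. Each head uses either softmax or unique hard attention on bilinear scores. The map $\psi$ stands for the MLP and normalization, and is constrained only by Definition~\ref{def:regular}. The output is the vector at the last position.

\section{Formalization of Multi-Agent Systems}

We adapt the framework of \citet{rizvi} by replacing symbols with vectors.

\begin{definition}[Latent multi-agent system]
An input of $N$ tokens is cut into $w\le N$ contiguous chunks of length at most $\lceil N/w\rceil$. Chunk $i$ is the initial context of agent $i$. In each step, every agent
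\begin{enumerate}[noitemsep]
\item computes a vector in $\R^d$ from its context;
\item may send this vector to one other agent or to all of them;
\item appends one vector to its context, either its own or one sent to it in this step.
\end{enumerate}
The \emph{depth} $D$ is the number of steps. The answer is a fixed coordinate of the last vector computed by a designated manager. \emph{Transformer agents} compute their vector by one forward pass, and need not share parameters. \emph{Unrestricted agents} may apply any map to their context.
\end{definition}

We also consider systems with \emph{shared context}. There, every agent sees the whole input and all vectors computed in earlier steps, and $w$ may be any finite number.

Some regularity is needed, since otherwise one real number could encode the whole input.

\begin{definition}[Piecewise smoothness and correctness]\label{def:regular}
We require almost every input to have a neighborhood on which (i) all routing decisions and hard-attention choices are constant, and (ii) each application of a position-wise map, or of an unrestricted agent's map, agrees with the application of a $C^\infty$ map. A system \emph{solves} a task if its answer is exactly right on a set of inputs of positive Lebesgue measure.
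\end{definition}

Any system built from finitely many analytic operations and sign tests is piecewise smooth. This includes networks with ReLU units and argmax decisions. Our main theorem holds in a more generous model, which charges only for non-arithmetic operations.

\begin{definition}[Smooth protocol]
A \emph{smooth protocol of arity $m$} is a finite straight-line program on a nonempty open set of inputs. Each value is an input coordinate, a real constant, the result of $+,-,\times,\div$ on earlier values (with nonvanishing denominator), or a \emph{call}. A call applies an arbitrary $C^\infty$ function to at most $m$ earlier values. A call is in \emph{round} $r$ if the largest number of calls on a dependency path ending in it is $r$. The protocol solves a task if its last value is right on a set of positive measure.
\end{definition}

\begin{lemma}\label{lem:reduce}
A system of depth $D$ that solves a task yields a smooth protocol that solves it, with
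\begin{enumerate}[noitemsep,label=(\roman*)]
\item arity $d$ and at most $2LD$ rounds, for Transformer agents, with or without shared context;
\item arity $d(\lceil N/w\rceil+D)$ and at most $D$ rounds, for unrestricted agents without shared context.
\end{enumerate}
\end{lemma}
\begin{proof}
Countably many neighborhoods from Definition~\ref{def:regular} cover almost all inputs. Restrict to one in which the correct inputs have positive measure. A Transformer layer then consists of arithmetic, one round of exponentials, and one round of calls to the coordinates of $\psi$. A step of an unrestricted agent is one round of calls on its context.
\end{proof}

\subsection{Connection to Applied Works}

The definitions cover chains of agents \citep{zhang}, trees of summarizers, and continuous chains of thought \citep{hao}. Shared context models designs such as Group Think \citep{hsu}, whose analysis \citet{rizvi} leave open. Text exchanged alongside the vectors does not affect the lower bounds, as long as it is locally constant in the input.

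\section{Results}

\subsection{General Results: The Round Complexity of Tanh Networks}

\begin{definition}[Network evaluation]
Let $W\in\R^{n\times n}$ be strictly lower triangular. For $x\in\R^n$ set
\[
z_v=x_v+\sum_{u<v}W_{vu}h_u,\qquad h_v=\tanh z_v\qquad(v=1,\dots,n).
\]
The task is to output $h_n$. We write $R_m(W)$ for the least number of rounds of a smooth protocol of arity $m$ that solves it. The protocol may depend on $W$ in any way.
\end{definition}

Call $u$ a \emph{parent} of $v$ if $W_{vu}\ne0$. Write $u\prec v$ if $u$ is a strict ancestor of $v$, and $u\preceq v$ if equality is also allowed. For a set $K$ of neurons, thought of as already evaluated, define
\[
\Phi_m(K)=\bigl\{c:\ |\{u: u\preceq b\}\setminus K|\le m\ \text{ for every parent $b$ of $c$}\bigr\}.
\]
Let $\rho_m$ be the least $r$ with $n\in\Phi_m^{\,r}(\emptyset)$. This number depends only on the graph and can be computed in polynomial time.

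\begin{theorem}[Greedy scheduling is nearly optimal]\label{thm:main}
For every $W$ and every $m\ge1$,
\[
\rho_{m+1}\ \le\ R_m(W)\ \le\ \rho_m\ \le\ 2\rho_{m+1}.
\]
\end{theorem}

Thus all possible smooth encodings, used by any number of agents, gain no more than the greedy schedule would gain from reading one extra number per call.

\begin{proof}[Sketch of proof (full proof in Appendix~\ref{app:main})]
We represent what is available after a round by a field of Taylor series that is closed under differentiation. Suppose that $h_c$ becomes available in the next round, and let $b$ be a maximal strict ancestor of $c$.

First, a \emph{single} call that makes $h_b$ available must read the pre-activation of every unevaluated strict ancestor of $b$. Otherwise a double pole of $\tanh'$ would appear in a logarithmic derivative, which has only simple poles. So there are at most $m$ such ancestors.

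Second, if there are more, then no collection of calls makes $h_c$ available. We make many algebraic copies of the computation that agree on the outputs of one call and differ at $b$. The values of $h_c$ in these copies are algebraically independent. The chosen call supplies only finitely many numbers common to all copies, so it cannot help in all of them and may be discarded. Induction discards every call, regardless of their number.
\end{proof}

\subsection{State Tracking}

We now apply the theorem to the recurrent cell of \citet{elman}.

\begin{definition}[Tanh state tracking]
Fix a matrix $\mathbf A\in\R^{s\times s}$ with no zero entry. Given $\mathbf x_1,\dots,\mathbf x_N\in\R^s$, let $\mathbf h_0=0$ and $\mathbf h_t=\tanh(\mathbf A\mathbf h_{t-1}+\mathbf x_t)$. The task is to output the last coordinate of $\mathbf h_N$.
\end{definition}

\begin{proposition}\label{prop:rounds}
The least number $R_m$ of rounds in which a smooth protocol of arity $m$ solves tanh state tracking satisfies
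\[
\Bigl\lceil\frac{N}{2+\lfloor m/s\rfloor}\Bigr\rceil\ \le\ R_m\ \le\ \Bigl\lceil\frac{N}{2+\lfloor (m-1)/s\rfloor}\Bigr\rceil .
\]
The two bounds coincide whenever $s$ does not divide $m$.
\end{proposition}
\begin{proof}
The task is network evaluation with $n=sN$. Let $K$ consist of the first $t$ time steps. For $j\ge2$, each parent $b$ of a neuron at time $t+j$ has $|\{u\preceq b\}\setminus K|=1+(j-2)s$. Hence $\Phi_m$ advances by exactly $2+\lfloor(m-1)/s\rfloor$ time steps until it reaches time $N$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proposition}[No speedup from more agents]\label{prop:state}
Consider piecewise smooth systems with $d\ge s$ that solve tanh state tracking.
\begin{enumerate}[noitemsep,label=(\roman*)]
\item With any number of Transformer agents, even with shared context,
\[
D\ \ge\ \frac{N}{2L\,(2+d/s)} .
\]
Depth $N$ is attained for every $w\le N$ with $L=1$ and $d=3s+4$.
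\item With $w\le N$ unrestricted agents, no shared context, and fixed $s$ and $d$, the optimal depth is $\Theta(\min\{w,\sqrt N\})$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:state}. In part (i), agents whose width is proportional to the state dimension need $\Omega(N)$ sequential layers in total. In part (ii), dividing the input further makes the team slower until $w$ reaches order $\sqrt N$.

\summary{\textbf{Tradeoffs for Exact Tanh State Tracking.} For fixed $L$, $s$ and $d\ge 3s+4$:
\begin{enumerate}[noitemsep]
\item Transformer agents have optimal depth $\Theta(N)$, whatever their number and communication budget.
\item Unrestricted agents with partitioned input have optimal depth $\Theta(\min\{w,\sqrt N\})$.
\end{enumerate}}

\subsection{Long-Context Attention}

Our last task measures how much context a team can save. The tokens are $(q_i,k_i,v_i,u_i)\in\R^4$, and the answer is a linear readout of one causal softmax head:
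\[
F=\sum_{i=1}^N u_i\sum_{j\le i}\alpha_{ij}v_j,\qquad \alpha_{ij}=\frac{\exp(q_ik_j)}{\sum_{l\le i}\exp(q_ik_l)} .
\]
A single two-layer Transformer of constant width computes $F$ in one step, using uniform attention for the outer sum.

\begin{proposition}[Square-root law]\label{prop:attention}
If a piecewise smooth system of $w$ unrestricted agents solves this task, then some context holds at least $(N-1)/(2\sqrt w)$ real numbers. For fixed $d\ge4$, no shared context, and $256d^2\le w\le N$, the optimal depth is $\Theta(N/\sqrt w)$.
\end{proposition}

\begin{proof}[Sketch of proof (full proof in Appendix~\ref{app:attention})]
If every context holds at most $M$ numbers, the Hessian of the answer at a point is determined polynomially by $2wM^2$ numbers. The Hessian of $F$ has transcendence degree at least $\binom N2$ almost everywhere. For the upper bound, each agent handles one square block of the attention matrix.
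\end{proof}

\summary{\textbf{Tradeoffs for Exact Softmax Attention.} For fixed $d\ge 4$ and $256d^2\le w\le N$ unrestricted agents, the chunk length is $\Theta(N/w)$, but the optimal depth and context length are both $\Theta(N/\sqrt w)$.}

\section{Discussion and Conclusion}

In exact real-valued computation, the regime without speedup proposed by \citet{rizvi} exists for teams of every size. It contains the simplest neural form of state tracking, the task that benefits most from teams when the state is finite.

\textbf{Implications for Protocol Design.} A prefix-sum cascade relies on short summaries that can be composed. For a tanh state, Proposition~\ref{prop:state} excludes exact summaries of this kind, and also every other smooth route to an asymptotic speedup. A fast team must either approximate or use an update rule with more structure, such as a linear one.

\textbf{Relation to Parallel Lower Bounds.} \citet{kung} proved by a degree argument that nonlinear rational recurrences admit only constant speedup when processors perform arithmetic. Here arithmetic is free and calls are arbitrary, so degree gives no bound. \citet{merrill} show that nonlinear recurrent networks solve $\mathsf L$-complete problems at logarithmic precision and $\mathsf P$-complete problems at polynomial precision. Their barriers to parallelism apply to discrete tasks and are conditional. \citet{chen} prove unconditional lower bounds for finite-precision causal Transformers with few layers. Our bound is linear in $N$ for any number of agents, at the price of exactness over the reals. The rule $\Phi_m$ resembles the ancestor-counting schedules of \citet{py}, who assume that processors evaluate nodes of the given graph. Theorem~\ref{thm:main} needs no such assumption.

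For attention, the block decomposition is standard, and \citet{yu} use it to simulate long-context Transformers by quadratically many short ones. \citet{sahaye} prove memory-traffic lower bounds for classes of attention algorithms. Proposition~\ref{prop:attention} allows arbitrary smooth messages. Its proof combines the use of Hessians for smooth communication \citep{abelson} with the classical transcendence-degree method \citep{bcs}.

\textbf{Relation to Differential Algebra.} Liouville bounded the nesting depth of elementary expressions \citep[see][]{ritt}. Allowing arbitrary smooth functions of few variables is the setting of Hilbert's thirteenth problem \citep{vitushkin}. We borrow the differential-form method of \citet{ax} and \citet{rosenlicht}, and Lemma~\ref{lem:kolchin} is a variant of a theorem of \citet{kolchin}. The copying argument of Lemma~\ref{lem:many} was suggested by the commutator arguments of topological Galois theory \citep{khovanskii}. To our knowledge, that lemma and Theorem~\ref{thm:main} are new.

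\textbf{Limitations and Future Work.} Smoothness cannot be weakened to continuity, since the superposition theorem of \citet{kolmogorov} would then give two rounds for every continuous task on a cube. Exactness is also essential in our protocol model, because free arithmetic approximates any continuous function on a cube. In practice, nonlinear recurrences can often be approximated in parallel \citep{lim}. Quantitative bounds for approximation by teams of bounded size remain open, as do finite alphabets. Finally, our proof uses the separate input of each neuron, and does not treat networks that receive input only in their first layer.

\appendix
\section{Proofs}

\subsection{Notation and Tools}

All fields have characteristic zero. A \emph{differential field} carries commuting derivations $\partial_1,\dots,\partial_n$, and $\nabla a=(\partial_1a,\dots,\partial_na)$. Inside an algebraically closed field, $F\cdot F'$ is the compositum of two subfields and $\overline F$ is the algebraic closure of $F$. Derivations extend uniquely to algebraic extensions and continue to commute, so $\overline F$ is differential if $F$ is. We write $\Omega_{U/F}$ for the $U$-vector space of K\"ahler differentials. Elements of $U$ are algebraically dependent over $F$ exactly when their differentials are linearly dependent in $\Omega_{U/F}$.

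We use two results from the literature.

\begin{fact}[\citealp{ax,rosenlicht}]\label{fact:ax}
Let $F\subseteq U$ be fields with $F$ algebraically closed.
\begin{enumerate}[noitemsep,label=(\roman*)]
\item A derivation $\partial$ of $U$ with $\partial F\subseteq F$ induces an additive map on $\Omega_{U/F}$ with $\partial(a\,\dd b)=(\partial a)\,\dd b+a\,\dd(\partial b)$.
\item If $\sum_j\gamma_j\,\dd e_j/e_j=\dd z$ with $\gamma_j\in F$, $e_j\in U^\times$ and $z\in U$, then $z\in F$.
\end{enumerate}
\end{fact}
Part (ii) is usually stated for $\gamma_j$ linearly independent over $\mathbb Q$. The general case follows by rewriting the sum in a $\mathbb Z$-basis of the additive group that the $\gamma_j$ generate.

\begin{fact}[\citealp{seidenberg}]\label{fact:seid}
If a derivation of the fraction field of a Noetherian domain $A\supseteq\mathbb Q$ maps $A$ into itself, then it maps the integral closure of $A$ into itself.
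\end{fact}

Three elementary lemmas follow. Put $\tau(e)=1-2/(e+1)$, so that $\tanh z=\tau(\exp(2z))$.

\begin{lemma}[Isolating a pole]\label{lem:pole}
Let $\partial$ be a derivation of a field $U$, and let $F$ be a subfield with $\partial F\subseteq F$. Let $e\in U$ be transcendental over $F$ with $\partial e=2e$. Then $U$ has a local subring $O$ that contains $F$, $\ker\partial$ and $e^{\pm1}$, and in which $e+1$ is not a unit. Moreover $\tau(e)\notin O$, whereas $\tau(e')\in O$ for every $e'\ne e$ with $\partial e'=2e'$.
\end{lemma}
\begin{proof}
Let $A$ be the ring generated by $F$, $\ker\partial$ and $e^{\pm1}$. Each element of $A$ lies in the $F$-span of finitely many products $\kappa e^i$ with $\kappa\in\ker\partial$, and this span is stable under $\partial$. On the other hand, $\partial^j\bigl(1/(e+1)\bigr)$ is a rational function of $e$ with a pole of order $j+1$ at $-1$. These derivatives are linearly independent over $F$, so $1/(e+1)\notin A$. Let $O$ be the localization of $A$ at a maximal ideal containing $e+1$. Then $\tau(e)\notin O$. Finally, $e'=\kappa e$ with $\kappa\in\ker\partial\setminus\{1\}$. As $\ker\partial$ is a field, $e'+1=(1-\kappa)+\kappa(e+1)$ is a unit of $O$.
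\end{proof}

\begin{lemma}\label{lem:kolchin}
Let $V$ be a derivation of a field $U$, and let $F$ be a subfield with $VF\subseteq F$. Suppose that $f\in U^\times$ is algebraic over $F\cdot\ker V$ and that $\lambda=Vf/f$ lies in $F$. Then $j\lambda=Va/a$ for some integer $j\neq0$ and some $a\in F^\times$.
\end{lemma}
\begin{proof}
The $F$-span of $\ker V$ is a ring with fraction field $F\cdot\ker V$. Choose an $F$-basis $\mathcal B\subseteq\ker V$ of it. Clearing denominators in an equation for $f$ shows that the family $(\kappa f^i)_{\kappa\in\mathcal B,\,i\ge0}$ is linearly dependent over $F$. Take a relation $\sum_la_l\kappa_lf^{i_l}=0$ with fewest terms, scaled so that $a_1=1$. Applying $V-i_1\lambda$ removes the first term. By minimality, $Va_l+(i_l-i_1)\lambda a_l=0$ for all $l$. Some $i_l$ differs from $i_1$, because $\mathcal B$ is linearly independent.
\end{proof}

Let $E\subseteq U$ be differential fields and let $y=(y_l)$ be a finite, possibly empty, tuple from $E$. The following set contains everything that a call on $y$ could output:
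\[
C_y(U)=\{\beta\in U:\ \nabla\beta\text{ is a $U$-linear combination of the }\nabla y_l\}.
\]
It is a subfield of $U$. Any differential embedding $U\to U'$ that fixes $E$ maps it into $C_y(U')$.

\begin{lemma}\label{lem:closed}
The field $E\cdot C_y(U)$ is differential.
\end{lemma}
\begin{proof}
We may assume that the $\nabla y_l$ are linearly independent. Let $\nabla\beta=\sum_l\beta_l\nabla y_l$. It suffices to show that each $\beta_l$ is in $C_y(U)$. Symmetry of second derivatives gives
\[
\sum_l(\partial_j\beta_l\,\partial_iy_l-\partial_i\beta_l\,\partial_jy_l)=0 .
\]
Take $\xi\in U^n$ with $\xi\cdot\nabla y_l=0$ for all $l$, multiply by $\xi_j$, and sum over $j$. This gives $\sum_l(\xi\cdot\nabla\beta_l)\nabla y_l=0$, so $\xi\cdot\nabla\beta_l=0$ for each $l$. As this holds for all such $\xi$, the vector $\nabla\beta_l$ is in the span of the gradients of $y$.
\end{proof}

\subsection{Proofs for General Results}\label{app:main}

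We prove Theorem~\ref{thm:main}: \emph{for every $W$ and $m\ge 1$, $\rho_{m+1}\le R_m(W)\le\rho_m\le2\rho_{m+1}$.}

\paragraph{Upper bounds.}
Call a set of neurons \emph{closed} if it contains the ancestors of its elements. The map $\Phi_m$ is monotone, and it sends a closed set $K$ to a closed superset of $K$.

Suppose that $K$ is closed and that $h_u$ has been computed for all $u\in K$. Let $c\in\Phi_m(K)$. For each parent $b$ of $c$, one call computes $\exp(2W_{cb}h_b)$. If $b\in K$, it reads $h_b$. Otherwise it reads the at most $m$ numbers $x_u+\sum_{p\in K}W_{up}h_p$ with $u\preceq b$ and $u\notin K$, which determine $h_b$ smoothly. One further call in the same round computes $\exp(2x_c)$. The product of these outputs is $\exp(2z_c)$, and $h_c$ follows by arithmetic. Hence $R_m(W)\le\rho_m$.

Next let $K$ be closed, let $c\in\Phi_{m+1}(K)$, and let $b$ be a parent of $c$. At most $m$ strict ancestors of $b$ lie outside $K$, so every $u\preceq b$ is in $\Phi_m(K)$. Thus $\Phi_{m+1}(K)\subseteq\Phi_m(\Phi_m(K))$, and $\rho_m\le2\rho_{m+1}$.

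\paragraph{Passing to Taylor series.}
Fix a protocol of arity $m$ that solves the task. The zeros of a smooth function at which its gradient is nonzero form a null set. Applying this to all partial derivatives shows that the whole Taylor series vanishes at almost every zero. Hence there is a point $x^0$ at which the protocol's output and $h_n$ have the same Taylor series.

From now on, identify each function with its Taylor series at $x^0$. Let $U_0$ be the algebraic closure of the fraction field of $\R[[x-x^0]]$, with $\partial_u=\partial/\partial x_u$. Put $e_u=\exp(2z_u)$. Then
\begin{equation}\label{eq:net}
h_u=\tau(e_u),\qquad \nabla e_u=2e_u\nabla z_u,\qquad \nabla h_u=(1-h_u^2)\nabla z_u,\qquad 1-h_u^2=\frac{4e_u}{(e_u+1)^2}.
\end{equation}
Also $\partial_uz_u=1$, and $\partial_vz_u=0$ unless $v\preceq u$. In particular, the vectors $\nabla z_u$ are linearly independent.

For the next three lemmas, fix an algebraically closed differential subfield $E\subseteq U_0$ that contains $\R(x_1,\dots,x_n)$, and let $K=\{u:h_u\in E\}$. An \emph{extension} is an algebraically closed differential field $U\supseteq E$. A \emph{copy} in $U$ is the image of $(e_u,h_u,z_u)_{u\le n}$ under a differential embedding $E(e_1,\dots,e_n)\to U$ that fixes $E$. Copies satisfy all the identities above. In every copy, $e_u$ is transcendental over $E$ exactly when $u\notin K$.

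\begin{lemma}[Gradients reveal ancestors]\label{lem:anc}
Take a copy in an extension $U$, and let $B\supseteq E$ be an algebraically closed differential subfield of $U$. If $h_b\in B$, then $h_u\in B$ for all $u\preceq b$.
\end{lemma}
\begin{proof}
Put $g_u=\partial_uh_b\in B$. For $u\prec b$, backpropagation gives $g_u=(1-h_u^2)\sum_vW_{vu}g_v$. So it suffices to show that $g_u\ne0$, which we can check in $U_0$.

The element $g_u$ is a sum over the paths from $u$ to $b$. Each path contributes a nonzero real multiple of $\prod_v(1-h_v^2)$, where $v$ runs over its vertices. Different paths have different vertex sets. The $h_v$ are algebraically independent over $\R$, because their gradients are linearly independent. Therefore the sum is nonzero.
\end{proof}

\begin{lemma}[One call]\label{lem:one}
Let $y$ be a tuple of at most $m$ elements of $E$. Suppose that $b$ has more than $m$ strict ancestors outside $K$. Then, for every copy in every extension $U$, we have $e_b\notin\overline{E\cdot C_y(U)}$.
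\end{lemma}
\begin{proof}
By counting dimensions, some $u_0\prec b$ outside $K$ has $\nabla z_{u_0}$ outside the span of the $\nabla y_l$. The annihilator of this span has a basis in $E^n$. Hence there is a derivation $V=\sum_i\xi_i\partial_i$ with $\xi\in E^n$ such that $Vy_l=0$ for all $l$ and $Vz_{u_0}\neq0$. It satisfies $VE\subseteq E$ and $C_y(U)\subseteq\ker V$.

Call a neuron $u$ \emph{moving} if $u\notin K$ and $Vz_u\ne0$. If $u$ is not moving, then $Vh_u\in E$. Since $u_0$ is moving, there is a smallest neuron $v\preceq b$ that has a moving parent. Let $P$ be the set of moving parents of $v$, and let $p=\max P$. By minimality, no $q\in P$ has a moving parent, so $Vz_q\in E^\times$. By \eqref{eq:net}, the field $F=E(e_q:q\in P)$ is stable under $V$, and
\begin{equation}\label{eq:double}
Vz_v=\mu+\sum_{q\in P}W_{vq}\,(Vz_q)\,\frac{4e_q}{(e_q+1)^2}\qquad\text{for some }\mu\in E .
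\end{equation}

Suppose that $e_b\in\overline{E\cdot C_y(U)}$. By Lemmas~\ref{lem:closed} and~\ref{lem:anc}, the same holds for $e_v$. So $e_v$ is algebraic over $F\cdot\ker V$, and Lemma~\ref{lem:kolchin} gives
\begin{equation}\label{eq:log}
2j\,Vz_v=Va/a\qquad\text{for some integer $j\ne0$ and some }a\in F^\times .
\end{equation}

Let $A$ be the $E$-algebra generated by $e_q^{\pm1}$ for $q\in P$ and by $(e_q+1)^{-1}$ for $q\in P\setminus\{p\}$. It is a finitely generated domain with fraction field $F$, and it is stable under $V$. Since $\partial_pe_q=0$ for $q<p$, Lemma~\ref{lem:pole}, applied to $E$, $\partial_p$ and $e_p$, shows that $e_p+1$ is not a unit of $A$. It is therefore not a unit of the integral closure of $A$, which is a normal Noetherian domain. Localize the integral closure at a minimal prime over $e_p+1$. The result is a discrete valuation ring, which is stable under $V$ by Fact~\ref{fact:seid}. Let $\nu$ be its valuation and $\pi$ a uniformizer.

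In \eqref{eq:double}, the term $q=p$ has valuation $-2\nu(e_p+1)\le-2$, and all other terms lie in $A$. So $\nu(Vz_v)\le-2$. But writing $a=\pi^ia'$ with $a'$ a unit gives $Va/a=i\,V\pi/\pi+Va'/a'$, which has valuation at least $-1$. This contradicts \eqref{eq:log}.
\end{proof}

\begin{lemma}[Any number of calls]\label{lem:many}
Let $y^1,\dots,y^S$ be tuples of at most $m$ elements of $E$. Let $b$ be $\preceq$-maximal among the strict ancestors of $c$, and suppose that $b$ has more than $m$ strict ancestors outside $K$. Take any extension $U$ and any $J\ge1$ copies in $U$, marked by superscripts, such that $e_b^1,\dots,e_b^J$ are distinct. Then $e_c^1,\dots,e_c^J$ are algebraically independent over
\[
E(e_u^i:u\prec c,\ i\le J)\cdot C_{y^1}(U)\cdots C_{y^S}(U).
\]
\end{lemma}
\begin{proof}
By maximality, $b$ is a parent of $c$, and no strict ancestor of $c$ is a strict descendant of $b$. We use induction on $S$, simultaneously for all $U$, $J$ and copies.

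\emph{The case $S=0$.} Let $C=\{\beta\in U:\nabla\beta=0\}$ and $F=\overline{E\cdot C}$. By Lemma~\ref{lem:one} for the empty tuple, each $e_b^i$ is transcendental over $F$. In $\Omega_{U/F}$, define
\[
\omega_u^i=\dd e_u^i/e_u^i-2\,\dd z_u^i\qquad(u\preceq c,\ i\le J).
\]
The form $\dd z_u^i$ is a combination of the $\dd e_p^i$ for parents $p$ of $u$. Hence the $\omega_u^i$ with $u\prec c$ span the same space as the $\dd e_u^i$ with $u\prec c$, and $\omega_c^i\equiv \dd e_c^i/e_c^i$ modulo this space. If the claim fails, there is therefore a relation
\[
\sum_{u,i}\gamma_u^i\,\omega_u^i=0
\]
with coefficients in $U$ and, after renumbering the copies, $\gamma_c^1\ne0$.

By Fact~\ref{fact:ax}(i) and \eqref{eq:net}, $\partial_j\omega_u^i=\dd(\partial_je_u^i/e_u^i-2\partial_jz_u^i)=0$. So the space of all relations is stable under applying $\partial_j$ to the coefficients. Consider its reduced row echelon basis. The derivative of a basis vector is a relation that vanishes in all pivot positions, and is thus zero. Some basis vector has $\gamma_c^1\neq0$. We may therefore assume that all $\gamma_u^i$ lie in $C$. Fact~\ref{fact:ax}(ii) now yields
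\begin{equation}\label{eq:linear}
\sum_{u,i}\gamma_u^i\Bigl(x_u+\sum_pW_{up}h_p^i\Bigr)\in F .
\end{equation}

Let $O$ be the ring of Lemma~\ref{lem:pole} for $F$, $\partial_b$ and $e_b^1$. It contains $h_b^i$ for $i\neq1$. It also contains $h_p^i$ for every $p\prec c$ other than $b$, because $\partial_bh_p^i=0$. The only remaining term of \eqref{eq:linear} outside $F$ is $\gamma_c^1W_{cb}h_b^1$, and its coefficient lies in $F^\times$. Hence $h_b^1\in O$, contradicting Lemma~\ref{lem:pole}.

\emph{From $S-1$ to $S$.} Suppose that the claim fails. Then there are finitely many $\beta_1,\dots,\beta_t\in C_{y^S}(U)$ such that $e_c^1,\dots,e_c^J$ are algebraically dependent over
\begin{equation}\label{eq:dep}
E(e_u^i:u\prec c,\ i\le J)\cdot C_{y^1}(U)\cdots C_{y^{S-1}}(U)\cdot E(\beta_1,\dots,\beta_t).
\end{equation}
Let $B=\overline{E\cdot C_{y^S}(U)}$. This field is differential by Lemma~\ref{lem:closed}, and it contains no $e_b^i$ by Lemma~\ref{lem:one}.

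Form $U\otimes_B\dots\otimes_BU$ with $t+1$ factors. It is a domain, since $B$ is algebraically closed, and the derivations extend to it by the Leibniz rule. Let $U'$ be the algebraic closure of its fraction field. The factors give differential embeddings $\iota_0,\dots,\iota_t:U\to U'$ that fix $B$, and the images of any two of them intersect in $B$. Applying them to our $J$ copies produces $J(t+1)$ copies in $U'$. Their elements $\iota_l(e_b^i)$ are pairwise distinct, because $e_b^i\notin B$.

By the induction hypothesis, the $J(t+1)$ elements $\iota_l(e_c^i)$ are algebraically independent over
\[
G=E\bigl(\iota_l(e_u^i):u\prec c,\ i\le J,\ 0\le l\le t\bigr)\cdot C_{y^1}(U')\cdots C_{y^{S-1}}(U').
\]
Each $\iota_l$ fixes $\beta_1,\dots,\beta_t$, so it maps the field \eqref{eq:dep} into $G(\beta_1,\dots,\beta_t)$. Thus for each $l$, the elements $\iota_l(e_c^1),\dots,\iota_l(e_c^J)$ are algebraically dependent over $G(\beta_1,\dots,\beta_t)$. Counting transcendence degree over $G$ gives
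\[
J(t+1)\ \le\ t+(J-1)(t+1)\ =\ J(t+1)-1,
\]
a contradiction.
\end{proof}

\paragraph{The lower bound.}
Let $E_0=\overline{\R(x_1,\dots,x_n)}\subseteq U_0$. If $y^1,\dots,y^S$ are the argument tuples of the calls in round $r+1$, put
\[
E_{r+1}=\overline{E_r\cdot C_{y^1}(U_0)\cdots C_{y^S}(U_0)} .
\]
By the chain rule, the output of a call on $y$ lies in $C_y(U_0)$. By induction, $E_r$ contains every value that depends only on calls in the first $r$ rounds. In particular it contains the arguments of round $r+1$. Each $E_r$ is differential by Lemma~\ref{lem:closed}.

Let $K_r=\{u:h_u\in E_r\}$. By Lemma~\ref{lem:anc}, these sets are closed. A neuron $u$ without parents has $e_u=\exp(2x_u)\notin E_0$, so $K_0=\emptyset$.

Let $c\in K_{r+1}$. Apply Lemma~\ref{lem:many} with $E=E_r$, $U=U_0$, $J=1$ and the identity copy. It shows that every maximal strict ancestor $b$ of $c$ has at most $m$ strict ancestors outside $K_r$. Hence $|\{u\preceq b\}\setminus K_r|\le m+1$. Every parent of $c$ lies at or below such a $b$, so $K_{r+1}\subseteq\Phi_{m+1}(K_r)$. By monotonicity, $K_r\subseteq\Phi_{m+1}^{\,r}(\emptyset)$. If the protocol has $R$ rounds, then $n\in K_R$, and therefore $R\ge\rho_{m+1}$. \qed

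\subsection{Proof for State Tracking (Proposition~\ref{prop:state})}\label{app:state}

\emph{(i)} Lemma~\ref{lem:reduce}(i) and Proposition~\ref{prop:rounds} give $2LD\ge N/(2+d/s)$.

For the upper bound, use three blocks of $s$ coordinates: input, state and scratch space. Four further coordinates are positional. At position $j$ they hold a key $(\cos j,\sin j)$ and a query $(\cos j',\sin j')$, so that one hard head attends to a prescribed position $j'$. In step $t$, the agent holding $\mathbf x_t$ has $\mathbf h_{t-1}$ in the state block of its last vector. Its head copies $\mathbf x_t$ into the scratch block. The map $\psi$ writes $\mathbf h_t$ into the state block and clears all other coordinates. The agent holding $\mathbf x_{t+1}$ appends the result. After $N$ steps, the agent holding $\mathbf x_N$ has computed $\mathbf h_N$.

\emph{(ii)} Lemma~\ref{lem:reduce}(ii) and Proposition~\ref{prop:rounds} give
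\[
D\Bigl(2+\frac ds\bigl(\lceil N/w\rceil+D\bigr)\Bigr)\ge N,
\]
so $D=\Omega(\min\{w,\sqrt N\})$. Passing the state from chunk to chunk attains depth $w$, since an unrestricted agent processes its chunk in one step. If $w>\sqrt N$, form groups of $\lceil w/\sqrt N\rceil$ consecutive agents, the last possibly smaller. In parallel, each group sends its $\mathcal O(\sqrt N)$ tokens to a leader. The $\mathcal O(\sqrt N)$ leaders then pass the state along. \qed

\subsection{Proof for Long-Context Attention (Proposition~\ref{prop:attention})}\label{app:attention}

\paragraph{The Hessian of the task.}
For $j\le i$ we have $\partial^2F/\partial u_i\partial v_j=\alpha_{ij}$. So the field generated by the entries of $\nabla^2F$ at a point contains the $\binom N2$ numbers
\[
\alpha_{ij}/\alpha_{i1}=\exp\bigl(q_i(k_j-k_1)\bigr),\qquad 2\le j\le i\le N .
\]
The exponents are linearly independent polynomials without constant term. Distinct monomials in these ratios are thus exponentials of distinct such polynomials, and are linearly independent as functions. Consequently, a nonzero integer polynomial in the ratios is a nonzero analytic function and vanishes on a null set. There are countably many such polynomials, so the ratios are algebraically independent over $\mathbb Q$ at almost every input.

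\paragraph{The Hessian of a system.}
Restrict to a neighborhood from Definition~\ref{def:regular} in which the correct inputs have positive measure. As in Appendix~\ref{app:main}, the answer and $F$ have the same Hessian at almost every correct input. Fix such a point at which the ratios are algebraically independent.

Suppose that every final context holds at most $M$ numbers. Each agent appends one vector for each vector it computes, so it computes at most $M$ numbers. Regard each of them as a smooth function $\psi$ of the agent's final context that ignores the entries not yet present. These functions have at most $wM^2$ first partial derivatives in total. Let $\mathbf J_a$ be the Jacobian of agent $a$'s final context with respect to the input. By the chain rule, its entries are integer polynomials in those derivatives.

A number $\beta=\psi(y)$ computed by agent $a$ satisfies
\[
\nabla^2\beta=\mathbf J_a^\top(\nabla^2\psi)\mathbf J_a+\sum_l(\partial_l\psi)\nabla^2y_l ,
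\]
and input coordinates have zero Hessian. Unrolling this recursion and collecting the terms of each agent gives
\[
\nabla^2F=\sum_{a=1}^w\mathbf J_a^\top\mathbf H_a\mathbf J_a
\]
for some real matrices $\mathbf H_a$ with at most $M^2$ entries each. So all entries of $\nabla^2F$ lie in a field generated over $\mathbb Q$ by at most $2wM^2$ numbers. Hence $2wM^2\ge\binom N2$, which implies $M\ge(N-1)/(2\sqrt w)$.

Without shared context we may take $M=d(\lceil N/w\rceil+D)$. For $256d^2\le w\le N$, this gives
\[
D\ \ge\ \frac{N}{4d\sqrt w}-\frac{2N}{w}\ \ge\ \frac{N}{8d\sqrt w}.
\]

\paragraph{A matching protocol.}
Let $g=\lfloor\sqrt w\rfloor$. Divide the positions into $g$ blocks of length at most $\lceil N/g\rceil$, and label $g^2$ agents by pairs $(a,b)$ of blocks. First, agent $(a,b)$ receives the tokens of both blocks. Second, for each $i$ in block $a$, it sends to the original holder of token $i$ the two sums $\sum_j\exp(q_ik_j)v_j$ and $\sum_j\exp(q_ik_j)$, taken over $j\le i$ in block $b$.

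In each of these phases, every agent sends and receives $\mathcal O(N/\sqrt w)$ vectors. K\H{o}nig's edge-coloring theorem for bipartite multigraphs schedules them in $\mathcal O(N/\sqrt w)$ steps. Each agent now knows the contribution of its own tokens to $F$. A binary tree adds these contributions in $\mathcal O(\log w)$ further steps, which is $\mathcal O(N/\sqrt w)$ since $w\le N$. \qed

\end{document}
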